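# A short proof of the max-flow–min-cut characterization of superincreasing knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $a_1\ge\dots\ge a_n$ be positive integers. Laurent and Sassano proved that the clutter of minimal covers of $ax\le b$ has the max-flow–min-cut property for every positive integer $b$ exactly when each $a_i$ is at least the sum of the later coefficients. We prove their theorem, with all four of its equivalent conditions, using no tool beyond weak duality. A two-case induction builds optimal integral primal and dual solutions together. It needs no excluded-minor theorem, no total unimodularity and no description of the minimal covers.

*Keywords:* integer programming; knapsack polytope; Mengerian clutter

## 1. Introduction

Let $a_1\ge\dots\ge a_n$ be positive integers and let $b$ be a nonnegative integer. Every set of items too large for the knapsack $ax\le b$ yields a valid inequality for the *knapsack polytope*
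$$P_{a,b}=\operatorname{conv}\{x\in\{0,1\}^n: ax\le b\}.$$
These cover inequalities are among the most used cutting planes in 0–1 programming (see the survey [6]). Laurent and Sassano [8] showed that, with the bounds on the variables, they describe $P_{a,b}$ for all positive $b$ precisely when the sequence $a_n,\dots,a_1$ is *weakly superincreasing*:
$$a_{i+1}+\dots+a_n\le a_i\qquad(1\le i<n).$$
They derived this from a theorem on clutters, restated below as Theorem 2.2. The purpose of this note is to give that theorem a direct proof.

We begin with the definitions. Put $N=\{1,\dots,n\}$, and write $v(S)=\sum_{i\in S}v_i$ for a vector $v$. A set $C\subseteq N$ is a *cover* if $a(C)>b$. The inclusionwise minimal covers form a *clutter* $K_{a,b}$, that is, a family in which no member contains another. We call $T\subseteq N$ a *transversal* if $a(N-T)\le b$. A transversal meets every cover.

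For a cost vector $w\in\mathbf Z_+^n$, the packing and covering programs of $K_{a,b}$ are
$$(\mathrm P_1)\qquad \max\Big\{\sum_{C\in K_{a,b}} y_C:\ \sum_{C\ni i}y_C\le w_i\ \ (i\in N),\ \ y\ge0\Big\},$$
$$(\mathrm P_2)\qquad \min\big\{wx:\ x(C)\ge1\ \ (C\in K_{a,b}),\ \ x\ge0\big\}.$$
They are dual to each other. The clutter has the *weak max-flow–min-cut (MFMC) property* if $(\mathrm P_2)$ has an integral optimal solution for every such $w$. It is *Mengerian* if the same holds for both programs.

For disjoint $D,Z\subseteq N$, the *minor* obtained by deleting $D$ and contracting $Z$ consists of the minimal sets among
$$\{A-Z:\ A\in K_{a,b},\ A\cap D=\emptyset\}.$$
For $q\ge2$, the clutter $J_q$ has as its ground set a $q$-element set $C$ together with one further element $p$. Its members are $C$ and the pairs $\{p,j\}$, $j\in C$.

The substantial part of the theorem is that weakly superincreasing coefficients give a Mengerian clutter. We know of two earlier ways to prove this.

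The original proof [8] rests on Seymour's excluded-minor characterization of the Mengerian clutters that have no minor $\{\{1,2\},\{2,3\},\{3,4\}\}$ [9]. The same result is used in [3] for totally ordered multiple knapsacks.

The simpler route goes through total unimodularity. One determines all minimal covers from the greedy solution and reorders their incidence matrix into an interval matrix. One then applies the total unimodularity of interval matrices and the Hoffman–Kruskal theorem [5]. Kaibel and Mechtel [7, Theorem 1] describe $P_{a,b}$ in this way when the coefficients are powers of two, and Gupte [4, Section 1] points out the argument for all weakly superincreasing 0–1 knapsacks. It gives the integrality of $(\mathrm P_1)$ as well.

In this note Lemma 2.1 replaces all of those steps. Its two cases depend only on whether the largest item fits. This branching is not new: it underlies the list of bases in [8, Theorem 2.4] and the dynamic program in [4, Proposition 3]. The cases also correspond to the familiar parallel and series rules for flows and cuts. Our contribution is to carry a packing of covers through the recursion, so that the recursion certifies the optimality of its own answer. The elementary implication (i) ⇒ (ii) below is taken from [8]. After the theorem we deduce the description of $P_{a,b}$ and treat a single right-hand side by the same method.

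## 2. Knapsack clutters and packings of covers

In the next lemma covers need not be minimal, and a list may contain repetitions.

**Lemma 2.1.** *Let $a_n,\dots,a_1$ be weakly superincreasing, let $b\ge0$, and let $w\in\mathbf Z_+^n$. There are a transversal $T$ and a list of $w(T)$ covers in which each item $i$ occurs at most $w_i$ times.*

**Proof.** We use induction on $n$. For $n=0$, take $T=\emptyset$ and the empty list. Let $n\ge1$ and $N'=N-\{1\}$.

*Case 1: $a_1>b$.* Induction on $N'$ with capacity $b$ gives a set $T'$ and a list of $w(T')$ covers. Take $T=T'\cup\{1\}$ and append $w_1$ copies of the cover $\{1\}$.

*Case 2: $a_1\le b$.* Induction on $N'$ with capacity $b-a_1$ gives a set $T'$ and a list of $w(T')$ sets. Adding item 1 to each of these sets makes it a cover for capacity $b$. Both $T'$ and $\{1\}$ are transversals for $N$ and $b$, since
$$a(N-T')=a_1+a(N'-T')\le b,\qquad a(N')\le a_1\le b.$$
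Let $T$ be the cheaper of the two, and keep only $w(T)$ of the covers. Item 1 then occurs $w(T)\le w_1$ times. □

The main theorem now follows from one cycle of implications.

**Theorem 2.2** (Laurent and Sassano [8]). *For positive integers $a_1\ge\dots\ge a_n$, these four conditions are equivalent:*

(i) *no clutter $K_{a,b}$, with $b$ a positive integer, has a minor isomorphic to some $J_q$, $q\ge2$;*

(ii) *$a_n,\dots,a_1$ is weakly superincreasing;*

(iii) *$K_{a,b}$ has the weak MFMC property for all positive integers $b$;*

(iv) *$K_{a,b}$ is Mengerian for all positive integers $b$.*

**Proof.** (ii) ⇒ (iv). Given $b$ and $w$, apply Lemma 2.1. Shrink each listed cover to a minimal one, and let $y_C$ count the occurrences of $C$. Then $y$ is feasible for $(\mathrm P_1)$, and the incidence vector of $T$ is feasible for $(\mathrm P_2)$. Both are integral and have value $w(T)$, so both are optimal by weak duality.

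(iv) ⇒ (iii). This holds by definition.

(iii) ⇒ (i). Suppose that deleting $D$ and contracting $Z$ in $K_{a,b}$ gives $J_q$ on $V=\{p\}\cup C$. Define $w$ and $x$ as follows, using on $V$ the standard fractional point of $J_q$.

| | on $Z$ | at $p$ | on $C$ | elsewhere |
|---|---|---|---|---|
| $w$ | $2$ | $1$ | $1$ | $0$ |
| $x$ | $0$ | $1-1/q$ | $1/q$ | $1$ |

Every minimal cover either has an element outside $V\cup Z$ or contains a member of $J_q$. Hence $x$ is feasible for $(\mathrm P_2)$, and its cost is $2-1/q$.

An integral optimal solution $x'$ would therefore cost at most 1. It would vanish on $Z$, and on $V$ except for at most one element. Some member of $J_q$ avoids that element, and this member equals $A-Z$ for some $A\in K_{a,b}$. Then $x'(A)=0$, a contradiction.

(i) ⇒ (ii). Suppose that $a_{p+1}+\dots+a_n>a_p$. Put $b=a_p$ and choose a minimal cover $C\subseteq\{p+1,\dots,n\}$. No single item of $\{p\}\cup C$ is a cover, so $|C|\ge2$. Each pair $\{p,j\}$ with $j\in C$ is a cover. Deleting all items outside $\{p\}\cup C$ thus leaves $J_{|C|}$. □

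The proof of the theorem is complete. For its polyhedral form, put
$$Q_{a,b}=\{z\in[0,1]^n:\ z(C)\le|C|-1\ \ (C\in K_{a,b})\}.$$
The following standard translation appears in [8, Proposition 2.3]. We include a proof to keep the note self-contained.

**Proposition 2.3.** *$P_{a,b}=Q_{a,b}$ if and only if $K_{a,b}$ has the weak MFMC property. Consequently, $P_{a,b}=Q_{a,b}$ for all positive integers $b$ if and only if $a_n,\dots,a_1$ is weakly superincreasing.*

**Proof.** The feasible points $x\le\mathbf 1$ of $(\mathrm P_2)$ are exactly the points $\mathbf 1-z$ with $z\in Q_{a,b}$. The bound $x\le \mathbf 1$ does not change the optimum, since larger coordinates can be lowered to 1. Thus $P_{a,b}=Q_{a,b}$ implies the weak MFMC property.

Conversely, assume that property. Given $c\in\mathbf Z^n$, put $w_i=\max(c_i,0)$ and let $x$ be an integral optimal solution of $(\mathrm P_2)$. The set $S=\{i:x_i=0,\ c_i>0\}$ contains no minimal cover, so its incidence vector lies in $P_{a,b}$. Every $z\in Q_{a,b}$ satisfies
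$$cz\le wz=w(N)-w(\mathbf 1-z)\le w(N)-wx\le c(S).$$
So every inequality with integral coefficients that is valid for the rational polytope $P_{a,b}$ is valid for $Q_{a,b}$. Hence $Q_{a,b}\subseteq P_{a,b}$, and the reverse inclusion is clear. The last assertion follows from Theorem 2.2. □

Seymour's theorem also shows that (i), (iii) and (iv) are equivalent for each fixed $b$ [8, Remark 1.2]. The induction recovers this too. Define the capacities left by the greedy algorithm: $b_1=b$, and $b_{i+1}=b_i-a_i$ if $a_i\le b_i$, while $b_{i+1}=b_i$ otherwise.

**Proposition 2.4.** *Fix positive integers $a_1\ge\dots\ge a_n$ and $b$. For $K_{a,b}$, being Mengerian, having the weak MFMC property and having no $J_q$ minor with $q\ge2$ are each equivalent to the condition*
$$a_i\le b_i\ \Longrightarrow\ a_{i+1}+\dots+a_n\le b_i\qquad(i\in N).\tag{2.1}$$

**Proof.** The recursion in Lemma 2.1 reaches item $i$ with capacity $b_i$. It uses the superincreasing hypothesis only in Case 2, and only to obtain (2.1). Hence (2.1) makes $K_{a,b}$ Mengerian. The proofs of (iv) ⇒ (iii) ⇒ (i) keep $b$ fixed. It remains to find a $J_q$ minor when (2.1) fails at some index $p$.

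Let $G=\{i<p:a_i\le b_i\}$, so that $a(G)=b-b_p$. Choose a minimal set $C\subseteq\{p+1,\dots,n\}$ with $a(C)>b_p$, and then a maximal set $Z\subseteq C$ with $a_p+a(Z)\le b_p$. We have $|C-Z|\ge2$, since otherwise $a(C)\le a(Z)+a_p\le b_p$.

Put $V=\{p\}\cup(C-Z)$. Contract $G\cup Z$ and delete all other items outside $V$. The members of this minor are the minimal sets $X\subseteq V$ for which $G\cup Z\cup X$ is a cover, that is, for which $a(X)>b_p-a(Z)$. By the choice of $C$, the set $C-Z$ satisfies this inequality and none of its proper subsets does. By the choice of $Z$, each pair $\{p,j\}$ with $j\in C-Z$ satisfies it and $\{p\}$ does not. The minor is therefore $J_{|C-Z|}$. □

**Remark 2.5.** By Propositions 2.3 and 2.4, condition (2.1) decides whether $P_{a,b}=Q_{a,b}$ in $O(n)$ arithmetic operations once the coefficients are sorted. Bhowmik, Anand and Jayaswal [2] have recently announced a class of knapsacks described by their minimal cover inequalities, together with a partial converse. We have not compared their conditions with (2.1), and we claim no priority for this test. Criteria for finding $J_q$ minors in arbitrary clutters are given in [1].
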